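# THE AGREEMENT CONE BY CONCAVITY: WHY DOES THE RANKING REVERSE AT TEN CLIENTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server would like its step to lower the loss of every client. Anonymous (2027) proves two theorems about the cone of directions that do so. The separation theorem says that, from ten clients onward, four standard heterogeneity scores favor a population whose cone is empty over one whose cone is $60^\circ$ wide. Its proof uses a closed-form exponential sum, derivative and Taylor estimates, and separate numerical evaluations at $n=10,11,12$. We replace these steps with one observation: the trapezoid rule underestimates the integral of a concave function. The threshold $n\ge10$ then comes from a linear inequality, and the full statement follows with its original constants. The second theorem bounds the probability that a noisy step helps all clients. We derive all of its parts from one concave function, without Lorentz cones or the portmanteau theorem. Neither proof invokes a result of the source paper.

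## 1 INTRODUCTION

In federated learning, disagreement among clients is commonly reported as a single number. For $n$ unit gradients, four usual choices are determined by the length $R$ of their sum, and each treats a larger $R$ as better agreement. Anonymous (2027), hereafter the *source paper*, shows that this ordering can mislead.

Its example compares two planar populations. In $\mathcal A_n$, one client directly opposes all the others, so no direction helps everyone, and $R=n-2$. In $\mathcal B_n$, the gradients are equally spaced from $-60^\circ$ to $60^\circ$, and a sixth of all directions help everyone. The work lies in proving that $\mathcal B_n$ has the shorter sum as soon as $n\ge10$.

This can be done without evaluating the sum. By symmetry, $R(\mathcal B_n)$ is a sum of equally spaced cosines whose two end terms equal $\frac12$. Hence $R(\mathcal B_n)-\frac12$ is a trapezoid sum, up to the mesh width. The cosine is concave on this arc and has mean value $3\sqrt3/(2\pi)<5/6$. Therefore

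$$
R(\mathcal B_n)\;<\;\frac12+\frac56\,(n-1)\;=\;R(\mathcal A_n)-\frac{n-10}{6}. \tag{1}
$$

The source paper leads with this separation (its Theorem 4), and its Section 5.3 calls the noisy-descent guarantee (its Theorem 5) the main result. We therefore treat both. The contributions are as follows:

- We prove the separation theorem at full strength, by one argument for all $n\ge10$ (Theorem 1). The same trapezoid sum shows that ten is the exact threshold (Proposition 2).
- We prove the noisy-descent theorem at full strength by following the sign of one real random variable (Theorem 3). This also gives an explicit error bound in the noise-dominated limit.

## 2 Related Work

**The existing proofs:** The only earlier proofs we know are in Appendices D.11 and D.12 of the source paper. The theorems, the two populations and the reduction of four scores to one length are due to that paper. We also keep its direct computation of the planar cones, its smoothness estimate, and its use of the triangle inequality in the aligned case. All of these steps are written out again below. Table 1 lists what changes.

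Table 1: Steps of the earlier proofs and their replacements.

| Claim | Source paper | This paper |
|---|---|---|
| Formula for the scores of $\mathcal B_n$ | Complex geometric sum | Not needed |
| Upper bound for $\mathcal B_n$ | Change of variables, two differentiations, mean value theorem, cubic Taylor bound, polynomial estimates | Chords lie below a concave graph |
| Reversal at $n=10,11,12$ | Three numerical evaluations | Included in (1) |
| No reversal for $3\le n\le9$ | Seven numerical evaluations | Trapezoid error bound |
| Aligned noisy step | Lorentz cones and sums with interior points | Left half of (9) |
| Noise-dominated limit | Almost sure convergence of directions, portmanteau theorem | Both halves of (9) |

**Averages of concave functions:** The chord bound is classical. It is one half of the Hermite–Hadamard inequality (Hadamard, 1893). Bennett & Jameson (2000) proved that equally spaced averages of a convex function are monotone in the number of points, and Abramovich et al. (2004) refined this. Their results imply $R(\mathcal B_n)\le 3\sqrt3\,n/(2\pi)$, which yields the reversal only for $n\ge12$. Keeping the endpoint term in (1) is what reaches ten.

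**Common descent directions:** Describing common descent by the worst directional derivative is a device of Fliege & Svaiter (2000). The function $\varphi$ in Section 4.2 is a normalized version of theirs with a margin. Peitz & Dellnitz (2016) shrink the descent cone by angular margins to allow for inexact gradients.

## 3 Problem Setup

### 3.1 Gradients and scalar scores

Client $i$ has loss $F_i:\mathbb R^d\to\mathbb R$ and gradient $g_i=\nabla F_i(w_t)\ne0$ at the current model $w_t$. Put

$$
\hat g_i=\frac{g_i}{\|g_i\|},\qquad R=\Big\|\sum_{i=1}^n\hat g_i\Big\|,\qquad r=\frac Rn\in[0,1].
$$

The four scores are the aggregate norm $R$, the mean $\overline{\cos}$ of $\langle\hat g_i,\hat g_j\rangle$ over $i\ne j$, the variance $V$ of the $\hat g_i$, and the dissimilarity $B^2$. The last is the mean squared norm of the $\hat g_i$ divided by the squared norm of their mean. Expanding squares gives

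$$
\overline{\cos}=\frac{R^2-n}{n(n-1)}=r^2-\frac{1-r^2}{n-1},\qquad V=1-r^2,\qquad B^2=\frac1{r^2}. \tag{2}
$$

Greater homogeneity means larger $R$ or $\overline{\cos}$, or smaller $V$ or $B^2$. By (2), at fixed $n$ every score strictly favors the population with larger $R$.

### 3.2 Cones and their volumes

The agreement cone and, for $0<\tau<1$, the margin cone are

$$
\mathcal C_t=\{v:\langle\hat g_i,v\rangle<0\ \ \forall i\},\qquad
\mathcal K_t^{(\tau)}=\{v:\langle\hat g_i,v\rangle\ge\tau\|v\|\ \ \forall i\}.
$$

With $U$ uniform on the unit sphere, their normalized volumes are $\alpha_t=\mathbb P[U\in\mathcal C_t]$ and $\alpha_t^{(\tau)}=\mathbb P[U\in\mathcal K_t^{(\tau)}]$.

### 3.3 The noisy step

Let $\bar g=\sum_i p_ig_i$ be a weighted mean of the gradients. Let $\xi$ be spherically symmetric with $\mathbb P[\xi=0]=0$. For a step size $\eta>0$, the server computes

$$
u=\bar g+\xi,\qquad \hat u=u/\|u\|,\qquad w_{t+1}=w_t-\eta\hat u,
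$$

where we take $\hat u=0$ if $u=0$. We use $L$-smoothness only through the standard inequality

$$
F_i(w_t+s)\le F_i(w_t)+\langle g_i,s\rangle+\tfrac L2\|s\|^2. \tag{3}
$$

## 4 Theoretical Analysis

This section states the results and the idea behind each. Appendix A contains the complete proofs.

### 4.1 The scalar ranking reverses at ten clients

**Theorem 1 (Separation; Anonymous, 2027, Theorem 4)** *Let $\mathcal A_n$ consist of $n-1$ copies of $(1,0)$ and one copy of $(-1,0)$. Let $\mathcal B_n$ consist of $n$ unit vectors at equally spaced angles from $-60^\circ$ to $60^\circ$, both ends included. Set $c_\infty=27/(4\pi^2)$.*

*(i) If $n\ge10$, each of the four scores rates $\mathcal A_n$ as strictly more homogeneous than $\mathcal B_n$, and*

$$
\overline{\cos}(\mathcal A_n)-\overline{\cos}(\mathcal B_n)\;\ge\;1-\frac4n-c_\infty. \tag{4}
$$

*The right side is positive when $n\ge13$. Both sides converge to $1-c_\infty$.*

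*(ii) If $n\ge3$, the agreement cone of $\mathcal A_n$ is empty, while that of $\mathcal B_n$ is a sector of angle $60^\circ$ with $\alpha_t=1/6$. The volumes are the same when the plane is embedded in $\mathbb R^d$.*

Part (i) rests on the trapezoid sum behind (1). That sum is at most the integral, which gives the ranking and (4). It also converges to the integral, which gives the limit. The source paper adds, outside its theorem, that the threshold is sharp for these populations. This follows from the usual error bound for the same sum.

**Proposition 2 (Sharpness)** *If $3\le n\le9$, each of the four scores rates $\mathcal B_n$ as strictly more homogeneous than $\mathcal A_n$.*

### 4.2 Improving all clients under noise

**Theorem 3 (Noisy descent; Anonymous, 2027, Theorem 5)** *Suppose that every $F_i$ is $L$-smooth and that $\tau=L\eta/(2\min_i\|g_i\|)$ lies in $(0,1)$. Let $E$ be the event that $F_i(w_{t+1})<F_i(w_t)$ for all $i$.*

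*(i) $E$ occurs whenever $\hat u\in\operatorname{int}\mathcal K_t^{(\tau)}$.*

*(ii) If $\bar g\in\mathcal K_t^{(\tau)}$, then $\mathbb P[E]\ge\alpha_t^{(\tau)}$, whatever the size of the noise.*

*(iii) Let $\xi=\sigma\zeta$ with $\sigma>0$, keeping the cone and the spherically symmetric law of $\zeta$ fixed. Then $\mathbb P[\hat u\in\mathcal K_t^{(\tau)}]\to\alpha_t^{(\tau)}$ as $\|\bar g\|/\sigma\to0$.*

*In addition, $\alpha_t^{(\tau)}$ increases to $\alpha_t$ as $\tau$ decreases to $0$.*

The proof follows the slack of the worst-served client,

$$
\varphi(v)=\min_i\langle\hat g_i,v\rangle-\tau\|v\|. \tag{5}
$$

Positive slack guarantees descent, and pure noise has positive slack with probability $\alpha_t^{(\tau)}$. Adding an aligned $\bar g$ cannot reduce the slack, which gives (ii). Adding any $\bar g$ changes it by at most $2\|\bar g\|$, which gives (iii).

## 5 Conclusion

The separation theorem reduces to a comparison between a concave arc and its chords. This also explains the threshold. The single dissenter in $\mathcal A_n$ costs a fixed deficit $n-R=2$. The spread of $\mathcal B_n$ costs more than $\frac12+\frac{n-1}6$, a bound that reaches $2$ at $n=10$. The noisy-descent theorem reduces to the superadditivity of $\varphi$.

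**Limitations:** The contribution is the proofs, and the inequalities they use are classical. The larger simplification is in Theorem 1(i). The earlier proof of Theorem 3 was already short. Ours keeps its geometric idea and saves only the surrounding machinery.

## A Proofs

### A.1 Proof of Theorem 1

Put $\mu=\sqrt{c_\infty}=3\sqrt3/(2\pi)$, which exceeds $\frac12$. Since $\pi^2>39/4$, we have $c_\infty<\frac9{13}<\frac{25}{36}$, and so $\mu<\frac56$.

**The trapezoid sum.** The angles of $\mathcal B_n$ are $\theta_k=-\pi/3+kh$ for $0\le k\le n-1$, where $h=2\pi/(3(n-1))$. Their sines cancel and their cosines are positive, so $R(\mathcal B_n)=\sum_k\cos\theta_k$. The first and last terms equal $\frac12$. The cosine is concave on $[-\pi/3,\pi/3]$, so each trapezoid lies under its graph. Hence

$$
\frac{R(\mathcal B_n)-\frac12}{n-1}
=\frac3{2\pi}\sum_{k=0}^{n-2}h\,\frac{\cos\theta_k+\cos\theta_{k+1}}2
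\;\le\;\frac3{2\pi}\int_{-\pi/3}^{\pi/3}\cos\theta\,d\theta=\mu. \tag{6}
$$

**Part (i).** For $n\ge10$, inequality (6) gives

$$
R(\mathcal B_n)<\tfrac12+\tfrac56(n-1)\le n-2=R(\mathcal A_n).
$$

By (2), all four scores favor $\mathcal A_n$.

Since $\frac12<\mu$, inequality (6) also gives $r(\mathcal B_n)\le\mu$. By (2),

$$
\overline{\cos}(\mathcal B_n)\le r(\mathcal B_n)^2\le c_\infty,\qquad
\overline{\cos}(\mathcal A_n)=\frac{(n-2)^2-n}{n(n-1)}=1-\frac4n.
$$

This proves (4). For $n\ge13$ we have $1-4/n\ge\frac9{13}>c_\infty$. Finally, the trapezoid sums in (6) converge to the integral. Thus $r(\mathcal B_n)\to\mu$, and (2) gives $\overline{\cos}(\mathcal B_n)\to c_\infty$.

**Part (ii).** No vector has a negative inner product with both $(1,0)$ and $(-1,0)$, so the cone of $\mathcal A_n$ is empty.

For $\mathcal B_n$, write a direction as $-(\cos\psi,\sin\psi)$ with $\psi\in(-\pi,\pi]$. It lies in the cone exactly when $\cos(\psi-\theta_k)>0$ for all $k$. The two end clients require

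$$
\psi\in(-5\pi/6,\pi/6)\cap(-\pi/6,5\pi/6)=(-\pi/6,\pi/6).
$$

Conversely, any such $\psi$ has $|\psi-\theta_k|<\pi/2$ for every $k$. The cone is therefore a sector of angle $\pi/3$, and $\alpha_t=1/6$. In $\mathbb R^d$, membership depends only on the projection onto the plane of the gradients. The projection of $U$ is almost surely nonzero and has a uniform angle by rotation invariance, so the volumes do not change. ∎

### A.2 Proof of Proposition 2

Keep the notation of A.1 and let $N=n-1\in[2,8]$. On $[\theta_k,\theta_{k+1}]$, the cosine exceeds its chord by at most $\frac12(\theta-\theta_k)(\theta_{k+1}-\theta)$. Indeed, the excess minus this bound vanishes at both ends and has second derivative $1-\cos\theta\ge0$.

Each trapezoid therefore misses an area of at most $h^3/12$, and the two sides of (6) differ by at most $h^2/12=\pi^2/(27N^2)$. From $\pi^2<10$ we get $\mu>0.82$ and $\pi^2/27<0.4$. Hence

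$$
R(\mathcal B_n)-R(\mathcal A_n)\;\ge\;\frac12+N\mu-\frac{\pi^2}{27N}-(N-1)\;>\;1.5-0.18N-\frac{0.4}{N}.
$$

The last expression is concave in $N$. It equals $0.94$ at $N=2$ and $0.01$ at $N=8$, so it is positive on $[2,8]$. Now apply (2). ∎

### A.3 Proof of Theorem 3

The function $\varphi$ in (5) is positively homogeneous, satisfies $|\varphi(v)|\le2\|v\|$, and has $\mathcal K_t^{(\tau)}=\{\varphi\ge0\}$. We record three facts about it.

**Positive slack gives descent.** For $u\ne0$, inequality (3) and $L\eta/2\le\tau\|g_i\|$ give

$$
F_i(w_{t+1})-F_i(w_t)\le-\eta\|g_i\|\big(\langle\hat g_i,\hat u\rangle-\tau\big)\le-\eta\|g_i\|\,\varphi(\hat u). \tag{7}
$$

So $\varphi(u)>0$ implies $E$.

**The slack of pure noise.** The vector $U=\xi/\|\xi\|$ is uniform on the sphere. With $X=\min_i\langle\hat g_i,U\rangle$, we have $\varphi(\xi)=\|\xi\|(X-\tau)$. Each hyperplane section $\langle\hat g_i,U\rangle=\tau$ has probability zero, so $\mathbb P[X=\tau]=0$. Therefore

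$$
\mathbb P[\varphi(\xi)>0]=\mathbb P[\varphi(\xi)\ge0]=\mathbb P[X\ge\tau]=\alpha_t^{(\tau)}. \tag{8}
$$

**The effect of the mean.** A minimum of linear forms is superadditive, and so is $-\tau\|\cdot\|$. Hence $\varphi(x+y)\ge\varphi(x)+\varphi(y)$. Applying this to $u=\bar g+\xi$ and to $\xi=u+(-\bar g)$ gives

$$
\varphi(\bar g)\;\le\;\varphi(u)-\varphi(\xi)\;\le\;-\varphi(-\bar g). \tag{9}
$$

**Part (i).** If $\hat u$ is an interior point, then for some $\varepsilon>0$ every $\hat u-\varepsilon\hat g_i$ lies in $\mathcal K_t^{(\tau)}$. Thus $\langle\hat g_i,\hat u\rangle-\varepsilon\ge\tau(\|\hat u\|-\varepsilon)$ for all $i$. This says $\varphi(\hat u)\ge(1-\tau)\varepsilon>0$, and (7) applies.

**Part (ii).** Here $\varphi(\bar g)\ge0$, so $\varphi(u)\ge\varphi(\xi)$ by (9). By (7) and (8), $\mathbb P[E]\ge\mathbb P[\varphi(\xi)>0]=\alpha_t^{(\tau)}$.

**Part (iii).** By (9), $\varphi(u)$ and $\varphi(\xi)=\sigma\varphi(\zeta)$ differ by at most $2\|\bar g\|$. They therefore have the same sign unless $|\varphi(\zeta)|\le2\|\bar g\|/\sigma$. With (8), this gives

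$$
\Big|\mathbb P\big[\hat u\in\mathcal K_t^{(\tau)}\big]-\alpha_t^{(\tau)}\Big|\;\le\;\mathbb P\big[\,|\varphi(\zeta)|\le2\|\bar g\|/\sigma\,\big].
$$

As $\|\bar g\|/\sigma\to0$, the right side tends to $\mathbb P[\varphi(\zeta)=0]$, which is zero by (8).

**Vanishing margin.** The law of $X$ does not depend on $\tau$. As $\tau\downarrow0$,

$$
\alpha_t^{(\tau)}=\mathbb P[X\ge\tau]\;\uparrow\;\mathbb P[X>0]=\mathbb P[-U\in\mathcal C_t]=\alpha_t. \qquad ∎
$$
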